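\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ua}{\underline{\alpha}}
\newcommand{\hk}{\hat{\kappa}}
\allowdisplaybreaks

\title{A NECESSARY AND SUFFICIENT CONDITION FOR OPTIMAL COMPLEXITY OF LINE SEARCH
SEQUENTIAL CUBIC REGULARISATION WITH MODIFIED HESSIANS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine which ways of making the Hessian positive semidefinite preserve the optimal $O(\epsilon^{-3/2})$ complexity of cubic regularisation for nonconvex problems, with or without equality constraints. The reduced Hessian $G$ is replaced by a matrix $\Phi(G)$ with $\Phi(G)\succeq0$ and $\Phi(G)\succeq G$. The rule $\Phi$ may be discontinuous and may change the eigenvectors. In every fixed dimension, the order $\epsilon^{-3/2}$ is attained if and only if $\|\Phi(G)v\|\le\kappa\|Gv\|$ for all $v$, uniformly for bounded $G$. The proof also shows that line search Newton methods with the Mor\'e--Sorensen or Cheng--Higham factorization attain this order when their threshold is the square root of the gradient norm. In contrast, every diagonal modification needs $\Theta(\epsilon^{-2})$ iterations, including the multiple of the identity and the Gill--Murray and Schnabel--Eskow factorizations. When the dimension is unrestricted, the worst complexity exponent among the rules with a given large $\kappa$ is $2-\Theta(1/\kappa)$.
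\end{abstract}

\section{Introduction}\label{sec1}
Line search Newton methods and sequential quadratic programming (SQP) methods are basic tools of nonlinear optimization \cite{NW}. On a nonconvex problem they usually replace the Hessian $G$ by a positive semidefinite matrix $G+E$ with $E\succeq0$. One can change the eigenvalues \cite{Greenstadt}, add a multiple of the identity as in the inertia correction of IPOPT \cite{WB06}, add a diagonal matrix during a Cholesky factorization \cite{GM,SE}, or change the middle factor of a symmetric indefinite factorization \cite{MS,CH}. These modifications are traditionally compared by their cost, by the conditioning of $G+E$, and by the ratio of $\|E\|$ to the smallest possible value \cite{FO}.

Cubic regularisation \cite{NP} and its adaptive version ARC \cite{CGT11} offer another standard of comparison. They reduce the gradient norm below $\epsilon$ in $O(\epsilon^{-3/2})$ iterations, while steepest descent may need $\epsilon^{-2}$. The order $\epsilon^{-3/2}$ is optimal in a wide class of Newton-type methods \cite{CGT18}, and among all second-order methods in high dimension \cite{CDHS}. It has been extended to equality constraints \cite{CRS,DO}. The usual proof needs a model Hessian that agrees with the true one along the step $s$, up to an error $O(\|s\|^2)$ or one that vanishes with $\epsilon$ \cite{CGT11,XRM}. A convex model cannot satisfy this where the curvature along $s$ is significantly negative. The line search and regularised Newton methods in \cite{RW,GJT} take separate negative curvature steps. Birgin and Mart\'inez \cite{BM} need only one indefinite factorization per iteration, and they keep the negative curvature in their cubic model.

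Recently, Pei, Wang, Song, Gao and Zhu \cite{Pei} proposed a line search filter sequential ARC algorithm (LsFSARC). They stress that its model Hessian only has to be positive semidefinite on the null space of the constraint Jacobian, whereas \cite{WB05} asks for uniform positive definiteness. They leave its complexity open. This raises a general question: \emph{which semidefinite model Hessians are compatible with the order $\epsilon^{-3/2}$?} The closest result known to us is due to Doikov, Stich and Jaggi \cite[Theorem 5.1]{DSJ}. For unconstrained problems and the positive part of the Hessian, they obtain this order at auxiliary points built with a spectral projector. The absolute value of the Hessian is studied in \cite{PMR,RSFN}. All three works use the eigenvectors of the Hessian, which factorization methods do not preserve.

In this paper, we answer the question for all modifications $\Phi(G)=G+E$ of the above form. We use the composite steps of \cite{Pei}, with a simple backtracking test in place of the filter. The results are as follows, and they include the unconstrained case.
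\begin{itemize}
\item In fixed dimension, the order $\epsilon^{-3/2}$ is attained if and only if $\Phi$ is \emph{relatively bounded}, that is, $\|\Phi(G)v\|\le\kappa\|Gv\|$ for all $v$ (Theorems \ref{thm:main} and \ref{thm:iff}). The constant $\kappa$ may be arbitrarily large.
\item The condition separates the classical factorizations. Those of \cite{MS,CH} give an optimal method with no cubic subproblem and no negative curvature step (Corollary \ref{cor:ldl}). All diagonal modifications have order $\epsilon^{-2}$, even the shift with the smallest possible $\|E\|$ (Corollary \ref{cor:slow}).
\item The constant in the optimal bound is exponential in the dimension, and this cannot be avoided. In unrestricted dimension, the worst exponent is $2-\Theta(1/\kappa)$ (Theorems \ref{thm:free} and \ref{thm:dim}).
\end{itemize}

With a modified Hessian, a short step does not force a small gradient at the next iterate. We show instead that a run of short steps forces a small gradient in the middle of the run. The argument uses an indefinite Lyapunov function, as in the theory of exponential dichotomies \cite{Coppel}. The main task is to find one function that works for all relatively bounded modifications at once.

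The rest of the paper is organized as follows. Section \ref{sec2} describes the modifications and the algorithm. Upper bounds are proved in Section \ref{sec3}. Lower bounds and a comparison of the modifications are given in Section \ref{sec4}, and Section \ref{sec5} concludes.

\medskip\noindent{\bf Notation:} $\|\cdot\|$ is the Euclidean norm or the induced norm of a matrix or multilinear map. $\mathbb{S}^N$ is the set of symmetric $N\times N$ matrices, ordered by $\succeq$. Scalar functions act on symmetric matrices through their eigenvalues, and $G_+:=(G+|G|)/2$. We write $\varrho_{\min}$ for the smallest singular value and $\cond(D):=\|D\|\|D^{-1}\|$.

\section{Line search sequential ARC algorithm with modified Hessians}\label{sec2}
Consider the problem
\begin{equation}\label{prob}
\underset{x\in\R^n}{\mbox{minimize}}\ \ f(x)\qquad\mbox{subject to}\ \ c(x)=0,
\end{equation}
where $c:\R^n\to\R^m$ and $N:=n-m\ge1$. The case $m=0$ is allowed. Let $g:=\nabla f$ and let $A$ be the Jacobian of $c$. Where $A$ has full row rank, we define, as in \cite{Pei},
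\[
P:=I-A^T(AA^T)^{-1}A,\qquad \lambda:=(AA^T)^{-1}Ag,\qquad \ell:=f-\lambda^Tc,\qquad h:=\|c\|.
\]
Let $W:=\nabla^2f-\sum_{i=1}^m\lambda^{(i)}\nabla^2c^{(i)}$. A subscript $k$ denotes evaluation at $x_k$, and
\[
p_k:=P_kg_k,\qquad \chi_k:=\|p_k\|,\qquad G_k:=P_kW_kP_k,\qquad \Res_k:=\max\{\chi_k,h_k\}.
\]
Thus $x_k$ is a KKT point exactly when $\Res_k=0$.

The search direction is $d_k=n_k+t_k$, with the normal step
\begin{equation}\label{normal}
n_k:=-A_k^T(A_kA_k^T)^{-1}c(x_k).
\end{equation}
The tangential step $t_k=P_kt_k$ comes with a symmetric matrix $M_k=P_kM_kP_k$ such that
\begin{equation}\label{C1}
M_kt_k=-p_k,\qquad M_k\succeq0,\qquad M_k\succeq G_k,\qquad
\pi_k:=t_k^TM_kt_k\ge\sigma_{\min}\|t_k\|^3,
\end{equation}
where $\sigma_{\min}>0$ is fixed.

The main example is the following. A \emph{modification rule} is a map $\Phi:\mathbb{S}^N\to\mathbb{S}^N$ that is bounded on bounded sets and satisfies $\Phi(G)\succeq0$ and $\Phi(G)\succeq G$. Let the columns of $Z_k$ be any orthonormal basis of the null space of $A_k$, and put $H_k:=Z_k\Phi(Z_k^TW_kZ_k)Z_k^T$. For $\sigma_k\in[\sigma_{\min},\sigma_{\max}]$, the \emph{cubic step} solves the strictly convex problem
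\begin{equation}\label{cubic}
\underset{t=P_kt}{\mbox{minimize}}\ \ p_k^Tt+\tfrac12t^TH_kt+\tfrac13\sigma_k\|t\|^3 .
\end{equation}
This is the tangential step of \cite{Pei}. It satisfies \eqref{C1} with $M_k=H_k+\sigma_k\|t_k\|P_k$.

Borrowing a term from perturbation theory \cite{Kato}, we call $\Phi$ \emph{relatively bounded} if for every $K_0$ there is a $\kappa\ge1$ such that
\begin{equation}\label{RB}
\|\Phi(G)v\|\le\kappa\|Gv\|\qquad\mbox{for all }v\in\R^N
\end{equation}
whenever $\|G\|\le K_0$. The corresponding condition on a general step is
\begin{equation}\label{C2}
\|M_kv\|\le\kappa\big(\|G_kv\|+\sqrt{\chi_k}\,\|v\|\big)\qquad\mbox{for all }v\in\R^n\mbox{ and all }k,
\end{equation}
with a constant $\kappa\ge1$. For the cubic step, $\sigma_k\|t_k\|^3\le\pi_k\le\chi_k\|t_k\|$, so $\sigma_k\|t_k\|\le\sqrt{\sigma_{\max}\chi_k}$. Hence a relatively bounded rule gives \eqref{C2}, possibly with a larger $\kappa$, when $\{W_k\}$ is bounded.

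Next, we describe the acceptance of a trial point $x_k(\alpha):=x_k+\alpha d_k$. We combine $\ell$ and $h$ in the function $\phi_\nu:=\ell+\nu h^{3/2}$, a variant of Fletcher's merit function \cite{Fletcher}, and require
\begin{equation}\label{test}
\phi_\nu(x_k(\alpha))\le\phi_\nu(x_k)-\frac{\alpha}{4}\big(\pi_k+h_k^{3/2}\big).
\end{equation}
The weight $\nu$ is the reciprocal of the smallest step size tried so far. For $m=0$, or for linear constraints and a feasible start, \eqref{test} is the Armijo condition on $f$.

\medskip\noindent{\bf Algorithm 2.1.} Line search sequential algorithm with modified Hessians.
\begin{description}\setlength{\itemsep}{0pt}
\item[Step 0.] Given $x_0$, set $\nu_{-1}=1$ and $k=0$.
\item[Step 1.] Compute $p_k$, $h_k$ and $W_k$. Stop if $\Res_k=0$.
\item[Step 2.] Compute $n_k$ by \eqref{normal} and a step $t_k$ satisfying \eqref{C1}. Set $d_k=n_k+t_k$ and $\alpha=1$.
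\item[Step 3.] Set $\nu=\max\{\nu_{k-1},1/\alpha\}$. If $A(x_k(\alpha))$ has full row rank and \eqref{test} holds, go to Step 4. Otherwise, halve $\alpha$ and repeat Step 3.
\item[Step 4.] Set $\alpha_k=\alpha$, $\nu_k=\nu$ and $x_{k+1}=x_k(\alpha_k)$. Increase $k$ by one and go to Step 1.
\end{description}

\section{Worst-case complexity}\label{sec3}
\noindent\emph{Assumptions} G. There are a constant $K\ge1$ and an open convex set $X$, containing all $x_k$ and $x_k+d_k$, with the following properties.\\
(G1) $f$, $c$ and their first and second derivatives are bounded in norm by $K$ on $X$, and the second derivatives are Lipschitz continuous on $X$ with constant $K$.\\
(G2) $\varrho_{\min}(A_k)\ge1/K$ for all $k$.

\medskip
If the algorithm stops at $x_k$, we put $x_j=x_k$, $t_j=0$, $\alpha_j=1$ and $M_j=|G_j|$ for $j\ge k$. This respects \eqref{C1}, \eqref{C2} and \eqref{test}, so all sequences may be taken to be infinite. Define
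\[
r_k:=\|t_k\|+\sqrt{h_k}.
\]
In Sections 3.1 and 3.2, the constants in $O(\cdot)$ depend only on $K$ and $\sigma_{\min}$. We have $\chi_k,h_k\le K$, $\|n_k\|\le Kh_k$ and, by \eqref{C1}, $\sigma_{\min}\|t_k\|^2\le\chi_k$. Therefore
\begin{equation}\label{basic}
r_k=O(1),\qquad \|d_k\|=O(r_k),\qquad r_k^3=O\big(\pi_k+h_k^{3/2}\big).
\end{equation}
On the subset of $X$ where $\varrho_{\min}(A)\ge1/(2K)$, the map $(AA^T)^{-1}$ is bounded. It is also Lipschitz there, by the identity $U^{-1}-V^{-1}=U^{-1}(V-U)V^{-1}$. Hence $P$, $\lambda$ and $W$ are bounded and Lipschitz on this subset, with constants depending only on $K$.

\subsection{Preliminary results}
The first lemma estimates $\ell$ and $h$ at a trial point.

\begin{lemma}\label{lem:trial}
Suppose that Assumptions G hold. There are $\bar\alpha\in(0,1]$ and $C>0$, depending only on $K$ and $\sigma_{\min}$, such that for $\alpha\in(0,\bar\alpha]$ the matrix $A(x_k(\alpha))$ has full row rank and
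\begin{align}
\ell(x_k(\alpha))&\le\ell_k-\tfrac12\alpha\pi_k+C\alpha h_k^{3/2},\label{elltrial}\\
h(x_k(\alpha))^{3/2}&\le(1-\alpha)h_k^{3/2}+C\alpha^{5/2}\big(\pi_k+h_k^{3/2}\big).\label{htrial}
\end{align}
\end{lemma}
\begin{proof}
For small $\bar\alpha$, \eqref{basic} gives $\varrho_{\min}(A(x_k(\alpha)))\ge1/(2K)$, and so $\lambda(x_k(\alpha))-\lambda_k=O(\alpha r_k)$. Since $A_kd_k=-c(x_k)$,
\begin{equation}\label{ctrial}
c(x_k(\alpha))=(1-\alpha)c(x_k)+\alpha\,O(\alpha r_k^2).
\end{equation}
The convexity of $\|\cdot\|^{3/2}$ and \eqref{basic} yield \eqref{htrial}.

The function $\mathcal{L}_k:=f-\lambda_k^Tc$ has gradient $p_k$ and Hessian $W_k$ at $x_k$. Moreover, $p_k^Td_k=-\pi_k$ and $d_k^TW_kd_k=t_k^TG_kt_k+O(h_kr_k)\le\pi_k+O(h_kr_k)$. From $\ell=\mathcal{L}_k-(\lambda-\lambda_k)^Tc$, Taylor's theorem and \eqref{ctrial}, we obtain
\[
\ell(x_k(\alpha))\le\ell_k-\alpha\pi_k+\tfrac12\alpha^2\pi_k+O(\alpha h_kr_k)+O(\alpha^3r_k^3).
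\]
By Young's inequality and \eqref{basic}, the term $O(\alpha h_kr_k)$ is at most $\alpha\pi_k/4+O(\alpha h_k^{3/2})$. Using \eqref{basic} for the last term and reducing $\bar\alpha$ gives \eqref{elltrial}.
\end{proof}

The next lemma shows that the projected gradient obeys an almost linear recursion.

\begin{lemma}\label{lem:rec}
Suppose that Assumptions G hold and that $\|M_k\|\le M_H$ for all $k$. There is $C_1\ge1$, depending only on $K$, $\sigma_{\min}$ and $M_H$, such that
\[
\|G_{k+1}-G_k\|\le C_1r_k,\qquad \|p_{k+1}-p_k-\alpha_kG_kt_k\|\le C_1r_k^2 .
\]
\end{lemma}
\begin{proof}
The first bound follows from the Lipschitz continuity of $P$ and $W$. Since $P_{k+1}A_{k+1}^T=0$,
\begin{align*}
p_{k+1}=P_{k+1}\nabla\mathcal{L}_k(x_{k+1})&=P_{k+1}(p_k+\alpha_kW_kd_k)+O(r_k^2)\\
&=p_k+\alpha_kP_kW_kd_k+O(r_k\chi_k+r_k^2).
\end{align*}
Finally, $P_kW_kd_k=G_kt_k+O(h_k)$, $h_k\le r_k^2$ and $\chi_k=\|M_kt_k\|\le M_Hr_k$.
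\end{proof}

\subsection{Feasibility}
The following theorem holds for every modification.

\begin{theorem}\label{thm:feas}
Suppose that Assumptions G hold. There is $\ua\in(0,1]$, depending only on $K$ and $\sigma_{\min}$, such that
\begin{equation}\label{sum}
\alpha_k\ge\ua\ \mbox{ for all }k,\qquad
\sum_{k=0}^\infty\big(\pi_k+h_k^{3/2}\big)=O(1),\qquad \sum_{k=0}^\infty r_k^3=O(1).
\end{equation}
If $\|M_k\|\le M_H$ for all $k$, then also $\sum_k\chi_k^2=O(M_H)$.
\end{theorem}
\begin{proof}
For $\alpha\le\bar\alpha$ and $\nu=1/\alpha$, Lemma \ref{lem:trial} gives
\[
\phi_\nu(x_k(\alpha))-\phi_\nu(x_k)\le-\tfrac12\alpha\pi_k-(1-C\alpha)h_k^{3/2}+C\alpha^{3/2}\big(\pi_k+h_k^{3/2}\big).
\]
Hence \eqref{test} holds for $(\alpha,\nu)=(\ua,1/\ua)$, where $\ua$ is a sufficiently small power of $1/2$. If $\nu_{k-1}\le1/\ua$ and Step 3 reaches $\alpha=\ua$, then it uses $\nu=1/\ua$ and accepts. By induction, $\alpha_k\ge\ua$ and $\nu_k\le1/\ua$ for all $k$.

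The values $\phi_{\nu_k}(x_k)$ are $O(1)$. The sequence $\{\nu_k\}$ is nondecreasing, so its changes raise these values by at most $K^{3/2}/\ua$ in total. Summing \eqref{test} proves the first summability claim, and \eqref{basic} gives the second. The last claim follows from $\|M_kt_k\|^2\le\|M_k\|\,t_k^TM_kt_k$.
\end{proof}

In particular, every modification rule reaches $\Res_k\le\epsilon$ in $O(\epsilon^{-2})$ iterations. From now on, the line search enters the upper bounds only through \eqref{sum}.

\subsection{Optimality}
For $\kappa\ge1$, define
\begin{equation}\label{consts}
\hk:=6\kappa,\qquad \theta:=\frac{\sqrt{\ua}}{5\hk},\qquad R:=1+\frac{12\hk^2}{\ua}.
\end{equation}
If $\Lambda$ is the absolute value of a nonsingular Hessian, the natural norm of a gradient $p$ is $\|\Lambda^{-1/2}p\|$. It can be very far from the Euclidean norm. The next lemma provides a weight $\Omega$ that brings the two norms closer and hardly changes the quadratic form of any relatively bounded matrix. Its first case uses analytic interpolation in the spirit of \cite{Shneiberg}.

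\begin{lemma}\label{lem:weight}
Let $\Lambda\succ0$ have at most $N+1$ distinct eigenvalues. There is a matrix $\Omega\succ0$, which is a function of $\Lambda$, such that
\begin{equation}\label{condD}
\cond(\Omega\Lambda^{-1/2})\le\min\big\{R^N,\ \cond(\Lambda)^{(1-\theta)/2}\big\}
\end{equation}
and the following holds. For every symmetric $M$ with $\|M\Lambda^{-1}\|\le\hk$, the matrices $Y:=\Lambda^{-1/2}M\Lambda^{-1/2}$ and $\tilde Y:=\Omega Y\Omega^{-1}$ satisfy
\begin{equation}\label{adm}
\|Y\|\le\hk,\qquad \|\tilde Y\|\le2\hk,\qquad \|\tilde Y+\tilde Y^T-2Y\|\le\frac{\ua}{6\hk}.
\end{equation}
\end{lemma}
\begin{proof}
The matrix function $F(z):=\Lambda^zY\Lambda^{-z}$ is entire, and its norm depends only on $\mathrm{Re}\,z$. We have $F(1/2)=M\Lambda^{-1}$ and $F(-1/2)=F(1/2)^T$. By the three lines theorem, $\|F(z)\|\le\hk$ for $|\mathrm{Re}\,z|\le1/2$. In particular, $\|Y\|\le\hk$. We distinguish two cases.

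\smallskip\noindent{\bf Case 1} (the second term in \eqref{condD} is the smaller). Take $\Omega=\Lambda^{\theta/2}$. Then \eqref{condD} holds, $\tilde Y=F(\theta/2)$ and $\tilde Y^T=F(-\theta/2)$. The even function $F(z)+F(-z)-2F(0)$ vanishes to second order at $0$ and has norm at most $4\hk$ for $|z|\le1/2$. By the Schwarz lemma, its norm at $z=\theta/2$ is at most $4\hk\theta^2\le\ua/(6\hk)$.

\smallskip\noindent{\bf Case 2} (otherwise). List the distinct eigenvalues of $\Lambda$ in increasing order, and cut the list wherever two neighbours have ratio at least $R^2$. Let $\tau_a^-$ and $\tau_a^+$ be the smallest and largest members of the $a$th cluster. On the invariant subspace of this cluster let $\Omega=\omega_aI$, where
\[
\omega_1:=1,\qquad \omega_{a+1}:=\omega_aR^{-1}\big(\tau_{a+1}^-/\tau_a^+\big)^{1/2}\ge\omega_a .
\]
From one eigenvalue of $\Lambda$ to the next, the corresponding eigenvalue of $\Omega\Lambda^{-1/2}$ is multiplied by a factor in $[1/R,1]$. There are at most $N$ such factors, so \eqref{condD} holds.

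Partition the matrices by clusters and let $a<b$. Since $Y=\Lambda^{-1/2}(M\Lambda^{-1})\Lambda^{1/2}$,
\[
\|Y_{ab}\|=\|Y_{ba}\|\le\hk\big(\tau_a^+/\tau_b^-\big)^{1/2},\qquad
1\le\omega_b/\omega_a\le R^{-(b-a)}\big(\tau_b^-/\tau_a^+\big)^{1/2}.
\]
The $(a,b)$ and $(b,a)$ blocks of $\tilde Y$ and of $\tilde Y+\tilde Y^T-2Y$ are those of $Y$ multiplied by one of the numbers $\omega_a/\omega_b$, $\omega_b/\omega_a$ and $\omega_b/\omega_a+\omega_a/\omega_b-2$. All three lie in $[0,\omega_b/\omega_a]$, so these blocks have norm at most $\hk R^{-(b-a)}$. Summing over the block diagonals, the off-diagonal part of each of the two matrices has norm at most $2\hk/(R-1)=\ua/(6\hk)$. The diagonal blocks are $Y_{aa}$ and $0$, respectively. This proves \eqref{adm}.
\end{proof}

The following lemma is the key estimate. It bounds the projected gradient in the middle of a run of short steps.

\begin{lemma}\label{lem:window}
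Let $k\ge T\ge1$ and $\mu,r>0$. Suppose that, for all $j$ with $|j-k|\le T$ and all $v$, we have $\alpha_j\in[\ua,1]$, $\|t_j\|\le r$ and
\begin{equation}\label{winhyp}
\|G_j-G_k\|\le\mu,\quad \|p_{j+1}-p_j-\alpha_jG_jt_j\|\le\mu r,\quad \|M_jv\|\le\kappa\|G_jv\|+\mu\|v\|.
\end{equation}
Then, with $\bar\chi:=\max_{|j-k|\le T}\chi_j$,
\begin{equation}\label{window}
\chi_k\le C_0\min\Big\{R^N,\ \big(1+\|G_k\|/\mu\big)^{(1-\theta)/2}\Big\}\big(q^T\bar\chi+\mu r\big),
\end{equation}
where $C_0\ge1$ and $q\in(0,1)$ depend only on $\kappa$ and $\ua$.
\end{lemma}
\begin{proof}
In this proof, all constants depend only on $\kappa$ and $\ua$.

First, we freeze the Hessian. Obtain $\hat G$ from $G_k$ by moving the eigenvalues in $[0,\mu)$ to $\mu$ and those in $(-\mu,0)$ to $-\mu$. Put
\[
\Lambda:=|\hat G|\succeq\mu I,\qquad J:=\Lambda^{-1}\hat G,\qquad \hat M_j:=M_j+2\mu I .
\]
Then $J=J^T$, $J^2=I$ and $\|\hat G-G_j\|\le2\mu$. By \eqref{C1} and \eqref{winhyp}, we have $\hat M_j\succeq0$, $\hat M_j\succeq\hat G$ and
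\[
\|\hat M_jv\|\le\kappa\|\Lambda v\|+(2\kappa+3)\mu\|v\|\le\hk\|\Lambda v\|.
\]
Since $G_k$ has rank at most $N$, Lemma \ref{lem:weight} applies to $\Lambda$. The resulting $\Omega$ commutes with $\Lambda$ and $J$. Let $Y_j$ and $\tilde Y_j$ correspond to $M=\hat M_j$, and set
\[
D:=\Omega\Lambda^{-1/2},\qquad u_j:=Dp_j,\qquad y_j:=\Omega\Lambda^{1/2}t_j,\qquad \xi:=\|D\|\mu r .
\]
We have $p_j=-\hat M_jt_j+2\mu t_j$ and $\|p_{j+1}-p_j-\alpha_j\hat Gt_j\|\le3\mu r$. Multiplying by $D$ gives
\begin{equation}\label{uy}
\|u_j+\tilde Y_jy_j\|\le2\xi,\qquad \|u_{j+1}-u_j-\alpha_jJy_j\|\le3\xi .
\end{equation}

Next, we prove that $S_j:=2Y_j-J$ is uniformly positive definite. From $Y_j\succeq0$ and $Y_j\succeq J$ we get $-S_j\preceq J\preceq S_j$. Thus, for all $y$ and $z$,
\[
4y^TJz=(y+z)^TJ(y+z)-(y-z)^TJ(y-z)\le2y^TS_jy+2z^TS_jz .
\]
Taking $z=Jy/(3\hk)$ and using $\|S_j\|\le3\hk$ shows that $S_j\succeq I/(3\hk)$. Since $2Y_j-\alpha_jJ\succeq\alpha_jS_j$, it follows from \eqref{adm} that
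\begin{equation}\label{coercive}
\tilde Y_j+\tilde Y_j^T-\alpha_jJ\succeq\frac{\ua}{6\hk}I .
\end{equation}

Now consider the indefinite function $V_j:=u_j^TJu_j$. By \eqref{uy} and \eqref{coercive},
\begin{align*}
V_j-V_{j+1}&=\alpha_jy_j^T\big(\tilde Y_j+\tilde Y_j^T-\alpha_jJ\big)y_j+O(\xi\|y_j\|+\xi^2)\\
&\ge\frac{\ua^2}{12\hk}\|y_j\|^2-O(\xi^2).
\end{align*}
Also by \eqref{uy}, both $\|u_j\|$ and $\|u_{j+1}\|$ are at most $3\hk\|y_j\|+5\xi$. Hence there are $\delta,C>0$ with
\begin{equation}\label{lyap}
V_j-V_{j+1}\ge\delta\big(\|u_j\|^2+\|u_{j+1}\|^2\big)-C\xi^2 .
\end{equation}

Finally, let $Q_i:=V_{k-i}-V_{k+i}$, so that $Q_0=0$. For $0\le i<T$, \eqref{lyap} and $|V_j|\le\|u_j\|^2$ give
\[
Q_{i+1}-Q_i\ge\delta\big(\|u_{k-i}\|^2+\|u_{k+i}\|^2\big)-2C\xi^2\ge\delta Q_i-2C\xi^2 .
\]
With $Q_*:=2C\xi^2/\delta$, this implies $Q_{i+1}-Q_*\ge(1+\delta)(Q_i-Q_*)$. Moreover, $Q_1\ge2\delta\|u_k\|^2-2C\xi^2$ and $Q_T\le2\|D\|^2\bar\chi^2$. Therefore
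\[
2\delta\|u_k\|^2-2C\xi^2-Q_*\le Q_1-Q_*\le2(1+\delta)^{1-T}\|D\|^2\bar\chi^2 .
\]
So $\|Dp_k\|\le C_0\|D\|(q^T\bar\chi+\mu r)$ with $q:=(1+\delta)^{-1/2}$. The claim follows from \eqref{condD} and $\cond(\Lambda)\le1+\|G_k\|/\mu$.
\end{proof}

We can now prove the optimal bound. No relation between successive matrices $M_k$ is required.

\begin{theorem}\label{thm:main}
Suppose that Assumptions G and \eqref{C2} hold. Then
\[
\sum_{k=0}^\infty\Res_k^{3/2}\le C^N,
\]
where $C$ depends only on $K$, $\sigma_{\min}$ and $\kappa$. In particular, $\Res_k\to0$, and at most $C^N\epsilon^{-3/2}$ iterations have $\Res_k>\epsilon$. Each iteration examines at most $1+\log_2(1/\ua)$ trial points.
\end{theorem}
\begin{proof}
By \eqref{C2}, $\{M_k\}$ is bounded, so Lemma \ref{lem:rec} applies. Let $T$ be the least positive integer with $C_0R^Nq^T\le1/4$. Then $T=O(N)$. Fix $k\ge T$ and let $r:=\max_{|j-k|\le T}r_j$. If $r=0$, then $\chi_k=0$. Otherwise, \eqref{winhyp} holds with $\mu=C_1Tr+\kappa\sqrt{\bar\chi}$, and Lemma \ref{lem:window} gives
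\[
\chi_k\le\tfrac14\bar\chi+C_0R^N\big(C_1Tr^2+\kappa r\sqrt{\bar\chi}\big)\le\tfrac12\bar\chi+C_2r^2,
\]
where $C_2:=C_0R^NC_1T+(C_0R^N\kappa)^2$. Put $b_k:=K$ for $k<T$ and $b_k:=C_2\max_{|j-k|\le T}r_j^2$ for $k\ge T$. With all maxima taken over $j\ge0$, we have shown that
\[
\chi_k\le\tfrac12\max_{|j-k|\le T}\chi_j+b_k\qquad\mbox{for all }k\ge0 .
\]
Since $\{\chi_k\}$ is bounded, repeated substitution yields $\chi_k\le\sum_{i\ge0}2^{-i}\max_{|j-k|\le iT}b_j$. By Minkowski's inequality,
\[
\Big(\sum_k\chi_k^{3/2}\Big)^{2/3}\le\sum_{i\ge0}2^{-i}(2iT+1)^{2/3}\Big(\sum_kb_k^{3/2}\Big)^{2/3}.
\]
Finally, $\sum_kb_k^{3/2}\le TK^{3/2}+(2T+1)C_2^{3/2}\sum_kr_k^3$. The result follows from Theorem \ref{thm:feas}.
\end{proof}

The theorem also applies to classical modified Newton steps. With the bounded Bunch--Kaufman pivoting of \cite{AGL} (see also \cite{CH}), every symmetric matrix has a factorization $FDF^T$ with $F=\Pi^TL$. Here $\Pi$ is a permutation, $L$ is unit lower triangular with entries of modulus less than $3$, and $D$ is block diagonal with blocks of order one or two. Factor $Z_k^TW_kZ_k=F_kD_kF_k^T$ in this way and put
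\begin{equation}\label{ldl}
M_k:=Z_kF_k\,\varphi_k(D_k)\,F_k^TZ_k^T,\qquad
\varphi_k(\tau):=\max\{\tau,\sqrt{\chi_k}\}\ \mbox{ or }\ \max\{|\tau|,\sqrt{\chi_k}\}.
\end{equation}
These are the modifications of Cheng and Higham \cite{CH} and of Mor\'e and Sorensen \cite{MS}. Only the threshold is changed, to the scale used in gradient regularisation \cite{Mishchenko}.

\begin{corollary}\label{cor:ldl}
Suppose that Assumptions G hold. Let $t_k=P_kt_k$ solve $M_kt_k=-p_k$ with $M_k$ from \eqref{ldl}, and let $t_k=0$ if $p_k=0$. Then at most $C\epsilon^{-3/2}$ iterations of Algorithm 2.1 have $\Res_k>\epsilon$, where $C$ depends only on $K$ and $N$.
\end{corollary}
\begin{proof}
There is $\Gamma\ge1$, depending only on $N$, with $\|F_k\|^2,\|F_k^{-1}\|^2\le\Gamma$. Since $\varphi_k(\tau)\ge\max\{\tau,\sqrt{\chi_k}\}$, we have $M_k\succeq G_k$ and $M_k\succeq\Gamma^{-1}\sqrt{\chi_k}P_k$. Thus $\|t_k\|\le\Gamma\sqrt{\chi_k}$ and $\pi_k\ge\Gamma^{-2}\|t_k\|^3$, which gives \eqref{C1}. For $w=F_k^TZ_k^Tv$, the inequality $\varphi_k(\tau)^2\le\tau^2+\chi_k$ gives
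\[
\|M_kv\|\le\|F_k\|\big(\|D_kw\|+\sqrt{\chi_k}\|w\|\big)\le\Gamma\big(\|G_kv\|+\sqrt{\chi_k}\|v\|\big).
\]
So \eqref{C2} holds and Theorem \ref{thm:main} applies.
\end{proof}

The second term of the minimum in \eqref{window} gives a bound in unrestricted dimension.

\begin{theorem}\label{thm:free}
Suppose that Assumptions G hold and that the cubic step is used with a rule satisfying \eqref{RB} for all $G$. Then $\Res_k\le\epsilon$ for some
\[
k=O\big(\epsilon^{-2+\sqrt{\ua}/(60\kappa)}\big).
\]
The implied constant depends only on $K$, $\sigma_{\min}$, $\sigma_{\max}$ and $\kappa$.
\end{theorem}
\begin{proof}
Let $r\in(0,1/2]$ and $T:=\lceil2\log r/\log q\rceil$, so that $q^T\le r^2$. By \eqref{sum}, only $O(r^{-3})$ indices have $r_j>r$. Hence there is $k\ge T$ with $k=O(Tr^{-3})$ such that $r_j\le r$ for all $|j-k|\le T$. By Lemma \ref{lem:rec} and \eqref{RB}, condition \eqref{winhyp} holds with $\mu=(C_1T+\sigma_{\max})r$. From \eqref{window} and $h_k\le r^2$ we obtain
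\[
\Res_k=O\big(r^{(3+\theta)/2}\log(1/r)\big)\qquad\mbox{for some }k=O\big(r^{-3}\log(1/r)\big).
\]
This proves a bound $O(\epsilon^{-e})$ for every $e>6/(3+\theta)$. Since $0<\theta<1$, we may take $e=2-\theta/2$, and $\theta/2=\sqrt{\ua}/(60\kappa)$ by \eqref{consts}.
\end{proof}

\section{Lower bounds and comparison}\label{sec4}
In this section, we use the cubic step with a fixed $\sigma_k=\sigma>0$. Let $\mathcal{N}_\Phi(\epsilon,K)$ be the supremum of the first index $k$ with $\Res_k\le\epsilon$. The supremum is over all runs of Algorithm 2.1 with the rule $\Phi$ that satisfy Assumptions G with the constant $K$.

Unless stated otherwise, the examples are unconstrained and $Z_k=I$. They become examples with any $m$ if we add $m$ variables, constrain them to be zero, and start at a feasible point. As in \cite{CGT18}, we first prescribe the iterates and then interpolate.

\begin{lemma}\label{lem:interp}
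Let $K_0\ge1$, $r\in(0,1]$ and $\gamma\in(0,K_0]$. Let $v$ be a unit vector, and let $G\in\mathbb{S}^N$ and $b\perp v$ satisfy $\|G\|,\|b\|\le K_0$ and $\|Gv\|\le r$. For $0\le k\le1/(\gamma r)$, let $x_k:=krv+y_k$, where $y_k\perp v$ and $\|y_k\|\le r$, and let $\|\xi_k\|\le K_0r^2$. Then there is a function $f$ with
\[
f(x_k)=-\gamma kr+b^Ty_k+\tfrac12y_k^TGy_k,\quad
\nabla f(x_k)=-\gamma v+b+Gy_k+\xi_k,\quad \nabla^2f(x_k)=G,
\]
that satisfies (G1) on $\R^N$ with a constant $K$ depending only on $K_0$.
\end{lemma}
\begin{proof}
Fix a smooth function $\beta$ equal to $1$ on $(-\infty,2]$ and to $0$ on $[4,\infty)$. With $Q:=I-vv^T$, $s:=v^Tx$ and $y:=Qx$, let
\[
f_0(x):=-\gamma s\,\beta(\gamma^2s^2)+\beta(\|y\|^2)\big(b^Ty+\tfrac12y^TGy\big).
\]
This function and its first three derivatives are bounded in terms of $K_0$. At $x_k$ it has the required value, the gradient $-\gamma v+b+QGy_k$ and the Hessian $QGQ$. Note that $\|(G-QG)y_k\|\le r^2$ and $\|G-QGQ\|\le2r$. So the missing gradient and Hessian are those at $0$ of a quadratic $\psi_k$ with $\psi_k(0)=0$, $\|\nabla\psi_k(0)\|\le(K_0+1)r^2$ and $\|\nabla^2\psi_k\|\le2r$. Put
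\[
f(x):=f_0(x)+\sum_k\beta\big(16\|x-x_k\|^2/r^2\big)\,\psi_k(x-x_k).
\]
The summands are supported in balls of radius $r/2$ with disjoint interiors. Their derivatives of order $i\le3$ are $O(r^{3-i})$, with constants depending only on $K_0$.
\end{proof}

\begin{lemma}\label{lem:line}
Let $K_0$, $K$, $G$, $v$ and $r$ be as in Lemma \ref{lem:interp}. Let $p:=-r(\Phi(G)+\sigma rI)v$ and suppose that $\|p\|\le K_0$. Then $\|p\|\ge\max\{r\|\Phi(G)v\|,\sigma r^2\}$, and for all $\epsilon<\|p\|$,
\[
\mathcal{N}_\Phi(\epsilon,K)\ge\frac{1}{r|p^Tv|}\ge\frac{1}{r\|p\|}.
\]
\end{lemma}
\begin{proof}
The bound on $\|p\|$ follows from $\Phi(G)\succeq0$. Write $p=-\gamma v+b$ with $b\perp v$, so that $\gamma=|p^Tv|>0$. Apply Lemma \ref{lem:interp} with $y_k=\xi_k=0$. At $x_k=krv$ the gradient is $p$, the Hessian is $G$, and the solution of \eqref{cubic} is $rv$. Between consecutive points, $f$ decreases by $\gamma r=\pi_k$, so the unit step is accepted. Thus $\Res_k=\|p\|$ for all $k\le1/(\gamma r)$.
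\end{proof}

In this example the actual reduction exceeds that of the cubic model. Hence LsFSARC \cite{Pei} also accepts these steps and may keep $\sigma_k=\sigma$, so the lemma applies to that algorithm too.

The following theorem gives the characterisation.

\begin{theorem}\label{thm:iff}
Let $N\ge1$ and let $\Phi:\mathbb{S}^N\to\mathbb{S}^N$ be a modification rule. Then
\[
\mathcal{N}_\Phi(\epsilon,K)=O(\epsilon^{-3/2})\ \mbox{ as }\epsilon\to0,\ \mbox{ for every }K,
\]
if and only if $\Phi$ is relatively bounded. No rule has a smaller order when $K$ is large enough.
\end{theorem}
\begin{proof}
Sufficiency follows from Theorem \ref{thm:main}, because $\|W_k\|$ is bounded in terms of $K$.

Suppose that $\Phi$ is not relatively bounded. Then there are $K_0\ge1$, matrices $G^{(i)}$ with $\|G^{(i)}\|\le K_0$, and unit vectors $v^{(i)}$ such that
\[
a_i:=\|\Phi(G^{(i)})v^{(i)}\|>i\,\|G^{(i)}v^{(i)}\|,\qquad i=1,2,\dots
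\]
The sequence $\{a_i\}$ is bounded. For large $i$, apply Lemma \ref{lem:line} with $r=a_i/i$ and put $\epsilon_i:=\|p\|/2$. Then $\epsilon_i\to0$, $\epsilon_i\ge ra_i/2$, and $K$ does not depend on $i$. We obtain
\[
\epsilon_i^{3/2}\mathcal{N}_\Phi(\epsilon_i,K)\ge\frac{\sqrt{\epsilon_i}}{2r}\ge\sqrt{\frac{a_i}{8r}}=\sqrt{\frac i8}\to\infty .
\]
For the last claim, take $G=0$ and, by continuity, choose $r$ so that $\|p\|=2\epsilon$. Then $r\le\sqrt{2\epsilon/\sigma}$, and $\mathcal{N}_\Phi(\epsilon,K)\ge\sqrt\sigma\,(2\epsilon)^{-3/2}$.
\end{proof}

Several common choices lose the whole advantage over steepest descent.

\begin{corollary}\label{cor:slow}
For $K$ large enough, the worst-case number of iterations is $\Theta(\epsilon^{-2})$ in each of the following cases.
\begin{itemize}
\item[(i)] $\Phi(0)\neq0$. This includes every uniformly positive definite rule.
\item[(ii)] $N\ge2$ and $\Phi(G)-G$ is diagonal for every $G$.
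\item[(iii)] $N=2$ and $\Phi$ is a suitable rule with $|G|\preceq\Phi(G)\preceq(1+\delta)|G|$, for any given $\delta>0$.
\item[(iv)] $n=3$, $m=2$, and the Hessian is modified before it is projected, that is, $H_k=P_k|W_k|P_k$ or $H_k=P_k(W_k)_+P_k$ in \eqref{cubic}.
\end{itemize}
\end{corollary}
\begin{proof}
The upper bounds follow from Theorem \ref{thm:feas}. Suppose that $Gv=0\ne\Phi(G)v$ for some $G$ and some unit vector $v$. Choose $r$ in Lemma \ref{lem:line} so that $\|p\|=2\epsilon$. Then $r\le2\epsilon/\|\Phi(G)v\|$ and
\[
\mathcal{N}_\Phi(\epsilon,K)\ge\|\Phi(G)v\|/(4\epsilon^2).
\]
Taking $G=0$ proves (i). For (ii), take
\[
G=\begin{pmatrix}-1&1\\1&-1\end{pmatrix},\qquad v=\frac{1}{\sqrt2}\begin{pmatrix}1\\1\end{pmatrix},
\]
padded with zeros. Then $Gv=0$. Since $\Phi(G)\succeq0$, the first two diagonal entries of $\Phi(G)-G$ are at least $1$, and so $\|\Phi(G)v\|\ge1$.

For (iii), let $G=\diag(1,r)$ with $r\in(0,1]$, and put $\Phi(G):=G+\frac\delta2zz^T$ with $z=(1,\sqrt r)^T$. For all other matrices put $\Phi(G):=|G|$. The required inequalities hold because $zz^T\preceq2G$. With $v=(0,1)^T$, we have $\|p\|\ge\delta r^{3/2}/2$ and $r|p^Tv|=(1+\delta/2+\sigma)r^3$. Now apply Lemma \ref{lem:line} with $\epsilon=\delta r^{3/2}/4$.

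For (iv), let $\gamma=2\epsilon$, $x=(s,y_1,y_2)$, $X=\{\|y\|<1\}$, $x_0=0$, $c(x)=y$ and
\[
f(x)=-\gamma s\,\beta(\gamma^2s^2)+y_1\sin s+y_2\cos s .
\]
The iterates stay on the $s$-axis. While $0\le s\le1/\gamma$, we have $p_k=-\gamma e_1$ and $W_k=e_1u^T+ue_1^T$ for a unit vector $u\perp e_1$. So $|W_k|=e_1e_1^T+uu^T$, and $e_1^TH_ke_1\ge1/2$ for both choices. Each step increases $s$ by at most $2\gamma$, and at least $1/(2\gamma^2)$ iterations are needed.
\end{proof}

The cubic term plays no role in (ii). Suppose instead that the step solves $Mt=-p$, where $M\succ0$ depends only on $G$ and $\|p\|$, and $M-G$ is diagonal. Then the same construction works with $r=2\epsilon/\|Mv\|$ and $p=-rMv$. So the threshold in \eqref{ldl} does not help the factorizations of \cite{GM,SE}. Part (iii) shows that \eqref{RB} cannot be replaced by a comparison of quadratic forms. A related distinction between norm equivalence and spectral equivalence is known in the theory of preconditioning \cite{FMP}.

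Finally, we show that the dependence on $N$ in Theorem \ref{thm:main} and on $\kappa$ in Theorem \ref{thm:free} is of the right form.

\begin{theorem}\label{thm:dim}
Let $\kappa\ge12$. There are rules $\Phi_N$ on $\mathbb{S}^N$ satisfying \eqref{RB} for all $G$, a constant $K$ depending only on $\sigma$, and a constant $\eta>0$ depending only on $\sigma$ and $\kappa$, with the following properties.
\begin{itemize}
\item[(i)] For $N=2j+3$, we have $\liminf_{\epsilon\to0}\epsilon^{3/2}\mathcal{N}_{\Phi_N}(\epsilon,K)\ge\eta\,(3/2)^{3j/2}$.
\item[(ii)] For every small $\epsilon$ there is $N=O(\log(1/\epsilon))$ with $\mathcal{N}_{\Phi_N}(\epsilon,K)\ge\eta\,\epsilon^{-2+4/\kappa}$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $a:=\kappa/3\ge4$ and $\omega:=1-1/a\ge3/4$. Number the coordinates of $\R^{j+1}$ from $0$ to $j$. Let $\Delta:=\diag(2^i)$ and $u:=(\omega^i)_i$, and let $U$ be lower bidiagonal with $1$ on the diagonal and $-\omega$ below it. Then
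\[
U^TUu=U^Te_0=e_0,\qquad U^TU\succeq a^{-2}I,\qquad \|\Delta U^TU\Delta^{-1}\|\le\tfrac32\cdot3 .
\]
For $0<r\le4^{-j}$, define on $\R^N=\R\times\R^{j+1}\times\R^{j+1}$
\[
G:=r\begin{pmatrix}0&0&0\\0&0&\Delta^2\\0&\Delta^2&0\end{pmatrix},\qquad
S:=ar\begin{pmatrix}0&0&0\\0&\Delta^2&0\\0&0&\Delta U^TU\Delta\end{pmatrix},\qquad B:=\frac{S+G}{2}.
\]
We have $\|G\|\le1$. Since $aU^TU\succeq a^{-1}I$, a Schur complement shows that $S\pm G\succeq0$. Hence $B\succeq0$ and $B\succeq G$. Moreover, $\|Sw\|\le\frac92a\|Gw\|$ for all $w$, so $\|Bw\|\le\kappa\|Gw\|$. Put $\Phi_N(G):=B$ for these matrices, and let $\Phi_N$ be the absolute value on all others.

Let $v:=(1,0,0)$, $\zeta:=\min\{1,\sigma\}r/a$ and $z:=\zeta(0,0,\Delta^{-1}u)$. Then $Gv=Bv=0$, $\|z\|\le2\zeta\le r/2$, and
\[
Sz=ar\zeta\,(0,0,e_0),\qquad \|Sz\|\le\sigma r^2,\qquad Gz=r\zeta\,(0,\Delta u,0),\qquad z^TGz=0 .
\]
Put $\mu:=\sigma(r^2+\|z\|^2)^{1/2}\in[\sigma r,2\sigma r]$. Apply Lemma \ref{lem:interp} with $K_0=\max\{1,2\sigma\}$ and
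\[
\gamma=\mu r,\qquad b=0,\qquad y_k=-\tfrac12(-1)^kz,\qquad \xi_k=-(-1)^k\big(\tfrac12Sz+\mu z\big).
\]
The differences $t_k:=x_{k+1}-x_k=rv+(-1)^kz$ satisfy $\sigma\|t_k\|=\mu$ and $\nabla f(x_k)=-(B+\mu I)t_k$. So $t_k$ solves \eqref{cubic}. Each of these steps decreases $f$ by $\mu r^2$, while
\[
\pi_k=\tfrac12z^TSz+\mu\big(r^2+\|z\|^2\big)\le2\mu r^2 .
\]
Hence the unit steps are accepted. The middle block of $\nabla f(x_k)$ is $\pm r\zeta\Delta u/2$, so $\chi_k\ge r\zeta(2\omega)^j/2$. With $\eta_1:=\min\{1,\sigma\}/(4a)$, we conclude that
\[
\mathcal{N}_{\Phi_N}\big(\eta_1r^2(2\omega)^j,K\big)\ge\frac{1}{\gamma r}\ge\frac{1}{2\sigma r^3}.
\]
Letting $r\to0$ proves (i). For (ii), take $r=4^{-j}$. The tolerance is then $\epsilon_j:=\eta_1(\omega/8)^j$, and the lower bound is $64^j/(2\sigma)=(\epsilon_j/\eta_1)^{-e}/(2\sigma)$, where
\[
e=\frac{\log64}{\log(8/\omega)}\ge2-\log\frac1\omega\ge2-\frac{1}{a-1}\ge2-\frac4\kappa .
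\]
It remains to choose the largest $j$ with $\epsilon_j\ge\epsilon$ and to note that $\mathcal{N}_{\Phi_N}$ is nonincreasing in $\epsilon$.
\end{proof}

Table \ref{table} compares the modifications in fixed dimension.

\begin{table}[ht]
\centering
\caption{Worst-case number of iterations}\label{table}
\begin{tabular}{lll}
\toprule
Modification & Order & Result\\
\midrule
Any relatively bounded rule, such as $G_+$ or $|G|$ & $\Theta(\epsilon^{-3/2})$ & Theorem \ref{thm:iff}\\
Mor\'e--Sorensen or Cheng--Higham, as in \eqref{ldl} & $O(\epsilon^{-3/2})$ & Corollary \ref{cor:ldl}\\
Any uniformly positive definite rule & $\Theta(\epsilon^{-2})$ & Corollary \ref{cor:slow}(i)\\
Multiple of $I$, Gill--Murray, Schnabel--Eskow ($N\ge2$) & $\Theta(\epsilon^{-2})$ & Corollary \ref{cor:slow}(ii)\\
$W_+$ or $|W|$, followed by projection & $\Theta(\epsilon^{-2})$ & Corollary \ref{cor:slow}(iv)\\
\bottomrule
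\end{tabular}
\end{table}

\section{Conclusion and discussion}\label{sec5}
We have characterised the Hessian modifications for which line search sequential cubic regularisation has optimal complexity in fixed dimension. The correction may be large in norm, provided that it is small on every vector on which the reduced Hessian is small. In particular, the passage from uniformly positive definite to semidefinite models made in \cite{Pei} is necessary for the optimal order, but it is not sufficient.

Some questions remain. Our upper bounds apply to any acceptance mechanism that guarantees \eqref{sum}. We have not shown that the filter of \cite{Pei} does so for nonlinear constraints, although Lemma \ref{lem:line} applies to it. The results concern first-order stationarity in the worst case, and they do not predict typical numerical performance. Theorem \ref{thm:dim} shows that relative boundedness alone cannot give the order $\epsilon^{-3/2}$ with a moderate constant in high dimension. It would be useful to know whether the particular structure of \eqref{ldl} gives a constant that is polynomial in the condition number of the triangular factor.

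\end{document}
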